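\documentclass[a4paper,reqno,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\def\eps{\varepsilon}

\begin{document}
\title[The nucleolus of replicated majority games]{The nucleolus of replicated majority games:\\ any finite set of exceptions can occur}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
If the members of a committee with integer voting weights are replicated often enough, the nucleolus of the resulting majority game equals the relative weights. We show that the replication factors for which this fails obey no restriction other than being finite in number. For every $\bar q\in(0,1)$, under the rule that more than a share $\bar q$ of the total weight wins, every finite set of factors is the exact set of exceptions for some weights. If equality holds in a game with $t$ distinct weights, then all its exceptional factors are $O(\sqrt t/\min\{\bar q,1-\bar q\})$, however large the weights are. For simple majority the order $\sqrt t$ is best possible.
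\end{abstract}

\maketitle

\section{Introduction}

The \emph{nucleolus} divides the worth of a cooperative game so that the largest complaint of any coalition is as small as possible, then the second largest, and so on \cite{Schmeidler}. In a \emph{weighted majority game (WMG)} it is a measure of voting power with a foundation in strategic bargaining \cite{Montero06}. One would therefore like to know when it agrees with the relative voting weights.

Peleg \cite{Peleg} proved agreement for the homogeneous weights of constant-sum games without null players. Kurz, Napel and Nohn \cite{KNN} found a second sufficient condition. It implies agreement in the \emph{$\rho$-replica} of any game with integer weights, where each voter is present $\rho$ times, as soon as $\rho$ is large. Snyder, Ting and Ansolabehere \cite{STA} had obtained a parallel result for bargaining payoffs. Montero \cite{Montero17} later characterized the games in which such payoffs are proportional to weights, and Kurz \cite{Kurz} showed that the bound in \cite{KNN} on the distance between nucleolus and weights is optimal up to a constant factor. An example in \cite{KNN}, due to Montero, shows that one extra voter can destroy the agreement and a second can restore it. We know of no result on how agreement can come and go along a sequence of replicas.

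The question matters because replication is the most neutral way to enlarge a committee: it preserves the decision rule and the vote share of every group. One might hope that weight and power stay equal once they have become equal, or that the exceptions follow some parity pattern. A calculation for a small committee would then carry over to larger ones.

This paper shows that there is no such pattern. Fix any $\bar q\in(0,1)$ and let a coalition win if it has more than the share $\bar q$ of the total weight. Then every finite set is, for suitable integer weights, exactly the set of factors $\rho$ at which nucleolus and weights differ (Prop.~\ref{prop:any}). So the finiteness proved in \cite{KNN} is the only general property of this set. Something can be saved if the number $t$ of distinct weights is known: a single instance of agreement forces agreement in all replicas that are larger by a factor of order $\sqrt t/\min\{\bar q,1-\bar q\}$ (Prop.~\ref{prop:window}). In contrast to the bound in \cite{KNN}, this one does not involve the size of the weights. For simple majority our examples show that $\sqrt t$ cannot be improved (Cor.~\ref{cor}).

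\section{Nucleolus and replicas}

A WMG is given by players $N=\{1,\dots,n\}$, weights $w_1,\dots,w_n$, which are positive integers throughout, and a relative quota $\bar q\in(0,1)$. Write $w(S)=\sum_{i\in S}w_i$. Coalition $S$ \emph{wins}, $v(S)=1$, if $w(S)>\bar q\,w(N)$; otherwise $v(S)=0$. \emph{Simple majority} means $\bar q=1/2$. We set $\theta=\min\{\bar q,1-\bar q\}$ and denote the relative weights $w/w(N)$ of the game at hand by $\bar w$.

An \emph{imputation} is a vector $x$ with $x(N)=1$ and $x_i\ge v(\{i\})$ for all $i$. List the \emph{excesses} $v(S)-x(S)$ of all coalitions in decreasing order, starting with the largest, $E_1(x)$. The nucleolus $x^*$ is the imputation whose list is lexicographically smallest. It exists and is unique whenever there is an imputation. It belongs to the \emph{nucleus}, the set of imputations that minimize $E_1$, and it gives equal payoffs to players of equal weight.

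We group the players into \emph{classes}, where class $k$ has $m_k$ members of weight $\omega_k$. Different classes may have the same weight. The \emph{profile} of a coalition is the integer vector $s$, $0\le s\le m$, that counts its members in each class. Imputations that are constant on classes are written as vectors $x$ with $x\cdot m=1$. Let $Q$ be the least weight of a winning coalition, and put
\[
P=\{\text{profiles } s:\ \omega\cdot s=Q\},\qquad p=\frac{Q}{\omega\cdot m}\,m .
\]
The fractional profile $p$ has weight $Q$ and takes the same share of every class.

The $\rho$-replica of a game has class sizes $\rho m$ and the same $\bar q$. The \emph{exceptional set} $F(\bar q,w)$ consists of all $\rho\ge1$ for which $\bar w$ is not the nucleolus of the $\rho$-replica. If $w$ has $t$ distinct values, then \cite[Prop.~2]{KNN} gives
\begin{equation}\label{eq:KNN}
\rho\notin F(\bar q,w)\quad\text{whenever}\quad \theta\rho>2t\max_i w_i^2 .
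\end{equation}
In particular, $F(\bar q,w)$ is finite.

For illustration take $w=(7,7,2)$ under simple majority. The $\rho$-replica has $\omega=(7,2)$ and $m=(2\rho,\rho)$, and one finds
\[
\begin{array}{c|ccccc}
\rho&8&9&10&11&12\\ \hline
Q&65&73&81&89&97\\
P&(9,1),(7,8)&(9,5)&(11,2),(9,9)&(11,6)&(13,3),(11,10)
\end{array}
\]
For $\rho=8,10,12$ the point $p$ lies strictly between the two elements of $P$. For $\rho=9,11$ it differs from the only element.

\section{Results}

The position of $p$ relative to $P$ gives a test for proportionality. It is a form of the familiar balancedness argument, cf.\ \cite{Kohlberg,Montero17}.\footnote{Proofs are collected in the Mathematical Appendix.}

\begin{lemma}\label{lem:test}
Consider a WMG in which no single player wins.
\begin{enumerate}
\item[(a)] If $p$ is an interior point of $\operatorname{conv}P$ within the hyperplane $\omega\cdot s=Q$, then $x^*=\bar w$.
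\item[(b)] If $p\notin\operatorname{conv}P$, then $\bar w$ is not in the nucleus. In particular $x^*\ne\bar w$.
\end{enumerate}
\end{lemma}

In the example, weight and power thus agree for $\rho=8,10,12$ and differ for $\rho=9,11$. Our first proposition limits how late such a relapse can occur.

\begin{proposition}\label{prop:window}
There is an absolute constant $C_1$ with the following property. Suppose that $x^*=\bar w$ in some WMG with $t$ distinct weights and an arbitrary quota. Consider a second WMG with the same $t$ weight values, each occurring at least $\lambda$ times as often, and with relative quota $\bar q$. Then $x^*=\bar w$ also holds in the second game if
\begin{equation}\label{eq:window}
\min\{\bar q,1-\bar q\}\cdot\lambda>C_1\sqrt t .
\end{equation}
\end{proposition}

The two quotas need not be related. By Peleg's theorem, the hypothesis is met by the homogeneous weights of any constant-sum game without null players. For these weights $O(\sqrt t/\theta)$ replications suffice at every quota, whereas the bound in \eqref{eq:KNN} grows with the square of the largest weight.

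Our main result says that without a bound on $t$ anything can happen.

\begin{proposition}\label{prop:any}
For every $\bar q\in(0,1)$ and every finite set $F$ of positive integers there are positive integer weights $w$ such that
\[
F(\bar q,w)=F .
\]
For $\rho\in F$ the relative weights are not even in the nucleus of the $\rho$-replica. If $\bar q=1/2$, then $w$ can be chosen with at most
\begin{equation}\label{eq:types}
1+C_2\sum_{g\in F,\ g+1\notin F}g^2
\end{equation}
distinct values, where $C_2$ is an absolute constant.
\end{proposition}

For instance, there is a simple majority committee in which weight and power differ precisely when the replication factor is a prime below one million.\footnote{In \cite{KNN} a coalition wins if its weight is \emph{at least} $q$, and the $\rho$-replica has quota $\rho q$. Every finite set is exceptional for some game in this convention too. Take $w$ from Prop.~\ref{prop:any} and a rational $q$ slightly above $\bar q\,w(N)$. The replicas then agree with ours up to any prescribed factor, and \eqref{eq:KNN} covers all larger factors. Rescaling $q$ and $w$ makes $q$ an integer.} The effect is not caused by an awkward choice of representation. If $1\notin F$, the weights being replicated are, up to scale, the nucleolus of the original game.

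The construction uses one very numerous class of weight $D$. As in Gomory's group relaxation \cite{Gomory}, only the residues of the other weights modulo $D$ then matter. The coalitions that win by a given margin correspond to the points of a lattice coset in a cube, and the cube grows with $\rho$. By Lemma~\ref{lem:test}, proportionality fails while the points of least margin lie on one side of $p$, and it holds once they surround $p$. Each time a smaller margin becomes attainable, the test starts afresh. Lattices built from Hadamard matrices let us prescribe both when a coset enters the cube and when it begins to surround $p$.

Applying Prop.~\ref{prop:window} to replicas and Prop.~\ref{prop:any} to an interval gives matching bounds.

\begin{corollary}\label{cor}
Consider simple majority. If $w$ has at most $t$ distinct values and $1\notin F(1/2,w)$, then no element of $F(1/2,w)$ exceeds $2C_1\sqrt t$. Conversely, for every $t$ there is such a $w$ for which every integer $\rho$ with $2\le\rho\le\sqrt{(t-1)/C_2}$ is exceptional.
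\end{corollary}

More generally, \eqref{eq:types} is optimal up to a constant factor whenever $1\notin F$ and $F$ consists of a bounded number of intervals. For arbitrary $F\subseteq\{1,\dots,K\}$ it gives $O(K^3)$ distinct weights, and we leave open whether $O(K^2)$ always suffice. Our games have very many players, and we make no claim about the size of the discrepancy at exceptional factors. What they establish is that exact proportionality in finitely many replicas, taken by itself, implies proportionality in no other replica.

\section*{Mathematical Appendix}

\noindent\textbf{Proof of Lemma~\ref{lem:test}.}
Since no single player wins, every $x\ge0$ with $x\cdot m=1$ is an imputation. Losing coalitions have excess at most $0$, and $N$ has excess $0$. Hence $E_1(x)=1-\min\{x\cdot s: s\text{ a winning profile}\}$. Every such $x$ satisfies $x\cdot p=Q/(\omega\cdot m)=1-E_1(\bar w)$.

(a) If $x\ne\bar w$, then $x$ is not a multiple of $\omega$, so $s\mapsto x\cdot s$ is not constant on the hyperplane. Some $s\in P$ therefore has $x\cdot s<x\cdot p$, and $E_1(x)>E_1(\bar w)$. As $x^*$ is constant on classes, $x^*=\bar w$.

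(b) Choose $c$ with $c\cdot s>c\cdot p$ for all $s\in P$. Subtracting a multiple of $\omega$ preserves these inequalities, so we may assume $c\cdot m=c\cdot p=0$. For small $\eps>0$ the imputation $\bar w+\eps c$ pays more than $Q/(\omega\cdot m)$ to every profile in $P$. The same holds for the finitely many heavier profiles. So $E_1(\bar w+\eps c)<E_1(\bar w)$. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Proposition~\ref{prop:window}.}
We use Spencer's theorem \cite{Spencer}: there is an absolute constant $\kappa\ge1$ such that any $t$ or fewer vectors in $[-1,1]^t$ have a signed sum in $[-\kappa\sqrt t,\kappa\sqrt t]^t$. Put $R=\kappa\sqrt t$ and $C_1=2\kappa+2$.

Form one class for each weight value, with sizes $m$ in the first game and $m'\ge\lambda m$ in the second. We may assume $\gcd(\omega_1,\dots,\omega_t)=1$. Define $\|z\|_m=\max_k|z_k|/m_k$. Let $W=\omega\cdot m'$, let $Q'$ be the least integer above $\bar qW$, and put $p'=(Q'/W)m'$. From $\bar q<Q'/W\le\bar q+1/W$, $m'_k\le W$ and \eqref{eq:window} we get
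\begin{equation}\label{eq:room}
\min\{p'_k,\ m'_k-p'_k\}\ge\theta m'_k-1\ge(2R+1)m_k\qquad\text{for all }k.
\end{equation}
Thus $Q'=\omega\cdot p'>\omega_k$, and no single player wins in the second game. For $t=1$ the claim now follows from symmetry, so let $t\ge2$.

\smallskip
\emph{Step 1: The set $V=\{z\in\Z^t:\omega\cdot z=0,\ \|z\|_m\le1\}$ spans $\omega^\perp$.}
Otherwise some vector $c$ that is not a multiple of $\omega$ is orthogonal to $V$. Subtracting a multiple of $\omega$ we obtain $c\cdot m=0$ and $c\neq 0$. Regard $c$ as a payoff vector in the first game. The profiles of two coalitions of equal weight differ by an element of $V$, so $c(S)$ depends only on $w(S)$. Two different coalitions with equal excess at $\bar w$ either have equal weight or are $\varnothing$ and $N$, and $c(\varnothing)=c(N)=0$. Hence $c(S)$ is constant on each excess level.

Take the highest level on which $c(S)\ne0$. Replacing $c$ by $-c$ if necessary, let $c(S)>0$ there. As $\bar w$ is an imputation with $0<\bar w_i<1$, no single player wins, and $\bar w+\eps c$ is an imputation for small $\eps>0$. It leaves the higher levels unchanged and puts all other excesses strictly below the chosen level. This contradicts $x^*=\bar w$.

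\smallskip
\emph{Step 2: Every point of the hyperplane $\omega\cdot s=Q'$ is within $\|\cdot\|_m$-distance $R$ of an integer point of that hyperplane.}
The hyperplane contains an integer point, so it suffices to prove this for $\omega^\perp$. We round binary digits as in \cite{LSV}. Choose a basis $z^1,\dots,z^{t-1}\in V$ of $\omega^\perp$, and let $u=\sum\mu_iz^i$ with all $\mu_i\in2^{-h}\Z$, $h\geq 1$. Apply Spencer's theorem to the vectors $(z^i_k/m_k)_k$ for which $2^h\mu_i$ is odd, and change these $\mu_i$ by $\pm2^{-h}$ according to the signs. This moves $u$ by at most $2^{-h}R$ and puts all coefficients in $2^{-(h-1)}\Z$. Repeating, we reach an integer point after a total movement of at most $R$. Such points $u$ are dense in $\omega^\perp$, and the distance to its integer points is continuous and attained. The claim follows.

\smallskip
\emph{Step 3.}
Let $x$ be any vector that is not a multiple of $\omega$. Let $u$ maximize $x\cdot u$ subject to $u\in\omega^\perp$ and $\|u\|_m\le1$, and call the maximum $\eta>0$. By Step~2 there is an integer point $s$ with $\omega\cdot s=Q'$ within distance $R$ of $p'-(R+1)u$. Then $\|s-p'\|_m\le2R+1$, so $s$ is a profile of the second game by \eqref{eq:room}. Moreover,
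\[
x\cdot s\le x\cdot p'-(R+1)\eta+R\eta<x\cdot p' .
\]
So $Q'$ is the least winning weight in the second game. Since $x$ was arbitrary, $p'$ is interior to $\operatorname{conv}P$ within the hyperplane. Lemma~\ref{lem:test}(a) applies. \hfill$\square$

\bigskip
The proof of Prop.~\ref{prop:any} needs two further lemmas. Fix $\bar q$, put $a=\sqrt{\bar q/(1-\bar q)}$ and $b=1/a$, and define
\[
\|y\|=\min\{R\ge0:\ -aR\le y_i\le bR\text{ for all }i\}
\]
for real vectors $y$ of any length. This function is subadditive and positively homogeneous. For $\bar q=1/2$ it is the maximum norm. All lattices below have full rank. The lower bounds in the next lemma adapt the mean-square argument which shows that Hadamard matrices have large discrepancy, see \cite{Spencer}.

\begin{lemma}\label{lem:block}
Let $c\ge1$ and $\eps=1/100$. There are a lattice $L$ and a vector $\xi\in L$ such that the cosets $L(\alpha)=\alpha\xi+L$ satisfy:
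\begin{enumerate}
\item[(a)] $\|\xi\|\le c+\eps$, and $L$ has a basis whose members $y$ satisfy $\|\pm y\|\le1/4$.
\item[(b)] Every $y\in L(1/2)$ has $\|y\|\ge c/2-\eps$.
\item[(c)] Every $y\in L(1/4)$ with $\xi\cdot y\le0$ has $\|y\|\ge c\sqrt3/4-\eps$.
\item[(d)] The origin is a convex combination of points $y\in L(1/2)$ with $\|y\|\le c/2+\eps$. For each $\alpha\in\{1/4,1/8,\dots\}$ it is a convex combination of points $y\in L(\alpha)$ with $\|y\|\le c\sqrt3/4+\eps$.
\end{enumerate}
If $\bar q=1/2$, the dimension of $L$ is at most an absolute constant times $c^2$.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:block}.}
We treat vectors as random variables on their index set, equipped with the uniform distribution. There are two parameters, a power of two $k\ge16$ and a number $c'\ge c$. Both are taken sufficiently large in terms of $\bar q$ and $c$, except that for $\bar q=1/2$ we use $k=16$ and $c'=c$.

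For $\delta\in\{1/k,\dots,(k-1)/k\}$, a \emph{$\delta$-family} consists of the variables
\[
\frac{\mathbf 1[i\in T]-\delta}{\sqrt{\delta(1-\delta)}},\qquad i=1,\dots,k,
\]
where $T$ is a uniformly random subset of $\{1,\dots,k\}$ of size $\delta k$. They have mean $0$, variance $1$ and sum $0$. By symmetry their covariances equal $-1/(k-1)$, whatever $\delta$ is.

Let $\beta=\lfloor k\bar q\rfloor/k$ and $\mathcal A=\{1/2,1/4,1/8,\dots,1/k\}$. Let $\Omega$ be the finite product space that carries the following independent objects: for each $\alpha\in\mathcal A$, an $\alpha$-family $(X^\alpha_i)$ with random set $T^\alpha$ and a $\beta$-family $(Y^\alpha_i)$; one member $Y$ of a further $\beta$-family; and a fair coin $J\in\{0,1\}$. We have $\|Y^\alpha_i\|=\|Y\|\to1$ as $k\to\infty$, and $\|Y\|=1$ if $\bar q=1/2$. The two lists
\[
\sqrt2(1-J),\ \ \sqrt2J,\ \ \bigl(-\sqrt2JX_i^\alpha\bigr)_{\alpha,i}
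\qquad\text{and}\qquad
1,\ \ Y,\ \ \bigl(Y_i^\alpha\bigr)_{\alpha,i}
\]
have the same Gram matrix. So some orthogonal matrix $U_0$ maps the first list to the second, term by term.

Let $H$ be the $4\times4$ matrix with $-1/2$ on the diagonal and $1/2$ elsewhere. It is orthogonal and fixes constant vectors. The matrix $U=U_0\otimes H^{\otimes h}$, indexed by $\Omega\times\{1,2,3,4\}^h$, is therefore orthogonal and acts like $U_0$ on variables that depend only on $\Omega$. Its entries have absolute value at most $2^{-h}$. With products of variables taken pointwise, define the invertible linear map
\[
\Phi(u)=\sqrt2\,U\bigl((cJ+c'(1-J))\,u\bigr).
\]
Let $L$ be the image of the integer vectors under $\Phi$, and let $\xi=\Phi(J)=cY$. Then $L(\alpha)$ consists of the vectors $\Phi(u)$ for which $u-\alpha J$ is integer-valued.

(a) The bound on $\xi$ holds by the choice of $k$. Let $h$ be the least integer with $\sqrt2\,c'\max\{a,b\}2^{-h}\le1/4$. The images of the unit vectors then form a basis as required. For $\bar q=1/2$ the size of $\Omega$ is an absolute constant and $4^h<128c^2$, which gives the bound on the dimension.

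(b), (c) For $y=\Phi(u)\in L(\alpha)$, orthogonality of $U$ gives
\begin{gather*}
\E y^2=c^2\,\E[u^2\mid J=1]+c'^2\,\E[u^2\mid J=0],\\
\E y=c'\,\E[u\mid J=0],\qquad \E[\xi y]=c^2\,\E[u\mid J=1].
\end{gather*}
Where $J=0$, $u$ is an integer and so $|u|\le u^2$. Thus $|\E y|\le\E y^2/c'$. Let $R=\|y\|$. We may assume $R\le c$, since otherwise there is nothing to prove. Averaging $(y+aR)(bR-y)\ge0$ and using $ab=1$ yields
\begin{equation}\label{eq:meansquare}
R^2\ge\E y^2-(b-a)R\,\E y\ge\bigl(1-|b-a|\,c/c'\bigr)\,\E y^2 .
\end{equation}
The factor in parentheses tends to $1$ as $c'\to\infty$, and equals $1$ if $\bar q=1/2$. For $\alpha=1/2$ we have $u^2\ge1/4$ where $J=1$, so $\E y^2\ge c^2/4$. For $\alpha=1/4$ we have $(u-\frac14)(u+\frac34)\ge0$, that is, $u^2\ge\frac3{16}-\frac u2$, where $J=1$. If $\E[\xi y]\le0$, this gives $\E y^2\ge3c^2/16$. Both claims now follow from \eqref{eq:meansquare}.

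(d) For $\alpha\in\mathcal A$ the $k$ points
\[
y^\alpha_i=\Phi\bigl(J(\alpha-\mathbf 1[i\in T^\alpha])\bigr)=c\sqrt{\alpha(1-\alpha)}\;Y_i^\alpha
\]
lie in $L(\alpha)$, sum to zero and obey the stated bounds. For $\alpha<1/k$ give weight $\alpha$ to each of the points $y_i^{1/k}-(1/k-\alpha)\xi$, and weight $1-k\alpha$ to $\alpha\xi$. These points lie in $L(\alpha)$, and their weighted mean is zero. Each of them satisfies
\[
\|y\|\le c\bigl(\|Y\|/\sqrt k+\|{-Y}\|/k\bigr).
\]
This is below $c\sqrt3/4$ for large $k$. For $\bar q=1/2$ and $k=16$ it equals $5c/16<c\sqrt3/4$. \hfill$\square$

\bigskip
The second lemma is a variant of Paz and Schnorr's approximation by lattices with cyclic factor group \cite{PS}, and we use their argument.

\begin{lemma}\label{lem:cyclic}
Let $A$ be a real $d\times(d+1)$ matrix and $M_0$ a positive integer. There are a sequence of multiples $M\to\infty$ of $M_0$ and integer matrices $A_M$ with $A_M/M\to A$ such that the columns of each $A_M$ generate $\Z^d$.
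\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:cyclic}.}
By a diagonal argument we may assume that $A$ is rational. Integer column operations give a unimodular matrix $V$ with $AV=[T\,|\,0]$, where $T$ is a lower triangular $d\times d$ matrix. For each multiple $M$ of $M_0$ that makes $MA$ integral, put $A_M=MA+[0\,|\,I_d]V^{-1}$. The last $d$ columns of $A_MV=[MT\,|\,0]+[0\,|\,I_d]$ form a lower triangular integer matrix with ones on the diagonal. They generate $\Z^d$, and hence so do the columns of $A_M$. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Proposition~\ref{prop:any}.}
If $F=\varnothing$, take more than $1/\bar q$ players of weight $1$. Otherwise split $F$ into integer intervals $[f_1,g_1],\dots,[f_r,g_r]$, in increasing order, with $g_l\le1.2f_l$. We do this from the left and make each interval as long as possible. Within a maximal interval of $F$ with right endpoint $g$, successive values of $f_l$ grow by a factor above $1.2$. The corresponding $g_l^2$ therefore sum to less than $5g^2$.

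\smallskip
\emph{Step 1: A geometric model.}
For each $l$ take two lattices from Lemma~\ref{lem:block}, called blocks $(l,1)$ and $(l,2)$, with vectors $\xi_{l,1},\xi_{l,2}$ and parameters
\[
c_{l,1}=2f_l-1,\qquad c_{l,2}=(4g_l+2)/\sqrt3 .
\]
Since $g_l+\frac12\le1.7f_l$, we have for $h=1,2$
\begin{equation}\label{eq:scales}
\frac{c_{l,h}}2\ge f_l-\frac12,\qquad
\frac{c_{l,h}+\eps}{2^h}<f_l,\qquad
\frac{\sqrt3}{4}\,c_{l,2}=g_l+\frac12 .
\end{equation}
Let $\Lambda\subset\R^d$ be the direct product of the $2r$ blocks. Put $j_l=4^{r-l}$ for $0\le l\le r$. Let $\gamma\in\R^d$ have component $\xi_{l,h}/(2^hj_l)$ in block $(l,h)$, and write $Z(j)=j\gamma+\Lambda$ for integers $j$. So $Z(j)$ is a product of cosets $L(\alpha)$, with $\alpha=j/(2^hj_l)$ in block $(l,h)$. Note that $L(\alpha)$ depends only on $\alpha$ modulo $1$.

Fix an integer $\rho\ge1$, and let $i$ be the number of indices $l$ with $f_l\le\rho$. We claim:
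\begin{enumerate}
\item[(I)] If $0<j<j_i$, then $\|y\|>\rho+\frac14$ for all $y\in Z(j)$.
\item[(II)] If $\rho\in F$, then $Z(j_i)$ contains a point with $\|y\|<\rho$, and some linear functional is positive on all points of $Z(j_i)$ with $\|y\|\le\rho+\frac14$.
\item[(III)] If $\rho\notin F$, then $0$ is an interior point of $\operatorname{conv}\{y\in Z(j_i):\|y\|<\rho\}$.
\end{enumerate}

For (I), the largest power of two dividing $j$ is $2^{h-1}j_l$ for some $l>i$ and $h\in\{1,2\}$. In block $(l,h)$ the coset is then $L(1/2)$. Lemma~\ref{lem:block}(b), \eqref{eq:scales} and $f_l\ge\rho+1$ give $\|y\|\ge\rho+\frac12-\eps$.

Now let $j=j_i$. In blocks with $l>i$ the number $\alpha$ is an integer, so the coset contains $0$. In blocks with $l\le i$ we have $\alpha=2^{-h}4^{l-i}$.

In (II) we have $f_i\le\rho\le g_i$. Take component $0$ in the blocks with $l>i$ and component $\alpha\xi_{l,h}$ in the others. This point has $\|y\|<\rho$ by \eqref{eq:scales}. In block $(i,2)$ the coset is $L(1/4)$, and $\rho+\frac14<g_i+\frac12-\eps$. By Lemma~\ref{lem:block}(c), the inner product of that block's component with $\xi_{i,2}$ is a functional as required.

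In (III) we have $g_l\le\rho-1$ for all $l\le i$. By Lemma~\ref{lem:block}(d), in every block the origin is a convex combination of coset points with $\|y\|\le\rho-\frac12+\eps$. The same then holds in the product $Z(j_i)$. We may translate all points of this combination by plus or minus any of the basis vectors from Lemma~\ref{lem:block}(a). They remain in $Z(j_i)$ and satisfy $\|y\|<\rho$. So the convex hull in (III) contains a basis of $\R^d$ and its negative, which proves (III).

\smallskip
\emph{Step 2: The weights.}
Put $\rho_0=\max F+1$ and fix an integer $K\ge\rho_0$ with $\theta K/\rho_0>C_1\sqrt{d+1}$. Let $B$ be a basis matrix of $\Lambda$ and $\sigma=\sqrt{\bar q(1-\bar q)}$. Apply Lemma~\ref{lem:cyclic} to $A=\sigma[\gamma\,|\,B]$, where $M_0$ is the denominator of $\bar q$ if $\bar q$ is rational and $M_0=1$ otherwise. Write $A_M=[\gamma_M\,|\,B_M]$. From now on $M$ is large, so that $D=|\det B_M|>j_0$.

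The group $\Z^d/B_M\Z^d$ has order $D$ and is generated by $\gamma_M$. For $k=1,\dots,d$ let $\omega_k\in\{1,\dots,D\}$ be such that the $k$-th unit vector equals $\omega_k\gamma_M$ in this group. Then, for integers $z_1,\dots,z_d$ and $j$,
\begin{equation}\label{eq:congruence}
\sum_{k=1}^d\omega_kz_k\equiv j\pmod D
\quad\Longleftrightarrow\quad
(z_1,\dots,z_d)\in j\gamma_M+B_M\Z^d .
\end{equation}
Our game has $m_k=M$ players of weight $\omega_k$ for $k=1,\dots,d$, and $m_0$ players of weight $\omega_0=D$. Put $s^\circ_k=\lfloor\bar qM\rfloor$ for $k\ge1$. Choose the integers $m_0$ and $s_0^\circ$ so that
\begin{equation}\label{eq:centre}
\tau:=\bar q\,\omega\cdot m-\omega\cdot s^\circ\in[0,1/K)
\qquad\text{and}\qquad
\min\{s_0^\circ,\ m_0-s_0^\circ\}\ge dM+1 .
\end{equation}
If $\bar q$ is rational, take a large multiple $m_0$ of $M_0$ and $s_0^\circ=\bar qm_0$, which gives $\tau=0$. If $\bar q$ is irrational, note that $\tau$ equals $D(\bar qm_0-s_0^\circ)$ plus a constant. The multiples of $\bar q$ are dense modulo $1$, so the first condition can be met with arbitrarily large $m_0$. Then $\bar qm_0-s_0^\circ$ stays bounded, and the second condition holds as well.

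No single player wins in any replica, because $\bar q\,\omega\cdot m\ge Ds_0^\circ\ge D$. There are at most $d+1$ distinct weights. For $\bar q=1/2$, Lemma~\ref{lem:block} gives $d=O(\sum_lg_l^2)$, which yields \eqref{eq:types}.

\smallskip
\emph{Step 3: Factors $\rho\le K$.}
Write the profiles of the $\rho$-replica as $\rho s^\circ+z$, and call $\omega\cdot z$ the \emph{margin}. A profile wins if and only if its margin exceeds $\rho\tau\in[0,1)$, that is, if and only if its margin is positive.

For $0<j\le j_0$, the map $\pi(\rho s^\circ+z)=(z_1,\dots,z_d)/(\sigma M)$ is an affine bijection from the hyperplane of margin $j$ onto $\R^d$. It maps the profiles of margin $j$ onto
\[
P_M(j)=\frac{j\gamma_M+B_M\Z^d}{\sigma M}\ \cap\
\Bigl[-\rho\,\frac{\lfloor\bar qM\rfloor}{\sigma M},\ \rho\,\frac{M-\lfloor\bar qM\rfloor}{\sigma M}\Bigr]^d .
\]
Indeed, the cube expresses the size constraints of classes $1,\dots,d$. By \eqref{eq:congruence}, the coset expresses that $z_0=(j-\sum_{k\ge1}\omega_kz_k)/D$ is an integer. The size constraint of class $0$ holds automatically, by $|z_0|\le1+d\rho M$ and \eqref{eq:centre}.

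As $M\to\infty$, the cube tends to $\{y:\|y\|\le\rho\}$, and $(j\gamma_M+B_Mu)/(\sigma M)\to j\gamma+Bu$ for each $u\in\Z^d$. Since $B$ is invertible, only vectors $u$ from a fixed finite set contribute to $P_M(j)$. So for large $M$, every point of $P_M(j)$ is arbitrarily close to a point of $Z(j)$ with $\|y\|\le\rho+\frac14$. Conversely, each of the finitely many points of $Z(j)$ with $\|y\|<\rho$ is arbitrarily close to a point of $P_M(j)$.

By (I), $P_M(j)$ is therefore empty for $0<j<j_i$. By (II) or (III), $P_M(j_i)$ is not empty. So $j_i$ is the least winning margin in the $\rho$-replica, and $\pi(P)=P_M(j_i)$. The least winning weight is $Q=\rho\bar q\,\omega\cdot m-\rho\tau+j_i$. Hence every coordinate of $\pi(p)$ equals
\[
\frac1\sigma\left(\rho\,\frac{\bar qM-\lfloor\bar qM\rfloor}{M}+\frac{j_i-\rho\tau}{\omega\cdot m}\right),
\]
which tends to $0$ because $\omega\cdot m\ge M$.

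If $\rho\in F$, the functional in (II) has a positive minimum on the finitely many points concerned. For large $M$ it strictly separates $P_M(j_i)$ from $\pi(p)$. By Lemma~\ref{lem:test}(b), $\bar w$ is not in the nucleus.

If $\rho\notin F$, we use (III). A point interior to the convex hull of a finite set remains so when the point and the set are perturbed slightly. So $\pi(p)$ is interior to $\operatorname{conv}P_M(j_i)$ for large $M$, and Lemma~\ref{lem:test}(a) gives $x^*=\bar w$.

Only finitely many pairs $(\rho,j)$ are involved, so a single $M$ serves for all $\rho\le K$.

\smallskip
\emph{Step 4: Factors $\rho>K$.}
By Step~3, $x^*=\bar w$ in the $\rho_0$-replica. Prop.~\ref{prop:window} with $\lambda=\rho/\rho_0$ and the choice of $K$ give $x^*=\bar w$ for all $\rho>K$. Hence $F(\bar q,w)=F$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{Gomory} R.~E. Gomory, On the relation between integer and noninteger solutions to linear programs, \emph{Proc. Natl. Acad. Sci. USA} 53 (1965), 260--265.

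\bibitem{Kohlberg} E.~Kohlberg, On the nucleolus of a characteristic function game, \emph{SIAM J. Appl. Math.} 20 (1971), 62--66.

\bibitem{Kurz} S.~Kurz, Bounds for the diameter of the weight polytope, arXiv:1808.03165.

\bibitem{KNN} S.~Kurz, S.~Napel and A.~Nohn, The nucleolus of large majority games, \emph{Economics Letters} 123 (2014), 139--143; arXiv:1310.0004.

\bibitem{LSV} L.~Lov\'asz, J.~Spencer and K.~Vesztergombi, Discrepancy of set-systems and matrices, \emph{European J. Combin.} 7 (1986), 151--160.

\bibitem{Montero06} M.~Montero, Noncooperative foundations of the nucleolus in majority games, \emph{Games Econom. Behav.} 54 (2006), 380--397.

\bibitem{Montero17} M.~Montero, Proportional payoffs in legislative bargaining with weighted voting: a characterization, \emph{Quarterly Journal of Political Science} 12 (2017), 325--346.

\bibitem{PS} A.~Paz and C.~P. Schnorr, Approximating integer lattices by lattices with cyclic factor groups, \emph{ICALP 1987}, Lecture Notes in Computer Science 267, 386--393.

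\bibitem{Peleg} B.~Peleg, On weights of constant-sum majority games, \emph{SIAM J. Appl. Math.} 16 (1968), 527--532.

\bibitem{Schmeidler} D.~Schmeidler, The nucleolus of a characteristic function game, \emph{SIAM J. Appl. Math.} 17 (1969), 1163--1170.

\bibitem{STA} J.~M. Snyder, M.~M. Ting and S.~Ansolabehere, Legislative bargaining under weighted voting, \emph{American Economic Review} 95 (2005), 981--1004.

\bibitem{Spencer} J.~Spencer, Six standard deviations suffice, \emph{Trans. Amer. Math. Soc.} 289 (1985), 679--706.

\end{thebibliography}
\end{document}
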